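# Beating the Average in Truth Discovery: Sharp Computational Thresholds in Two Random-Bias Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truth discovery methods alternate between estimating the truths and reassessing the sources. Local convergence guarantees do not say whether another efficient method could succeed where this iteration stalls. We answer that question in two models with a known bias distribution.

The first is the randomized Gaussian mixture model of Xiao et al., taken with a fixed number of sources, known noise levels, $N\to\infty$ entities and $e^{\alpha N}$ known random components. Consider algorithms that read the components in passes, with passes times memory $e^{\gamma N+o(N)}$. For every $\gamma\ge0$ and all but finitely many $\alpha$, we determine their exact limiting minimax risk. A simple iteration is optimal among all such algorithms of subexponential cost, although the unrestricted risk can be smaller by an arbitrarily large factor. This result is unconditional.

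In the second model, errors have density proportional to $e^{-\|x\|^2/2}(2+\cos\omega\|x\|^2)$, with $\omega=N^k$. One reweighting step beats averaging when the number of sources satisfies $S\gg N\omega^2$. For $N^2\le S\le N^{1-\delta}\omega^2$, exhaustive search still beats it by a polynomial factor. In that range no polynomial-time estimator beats it by any constant factor, unless worst-case lattice problems have efficient quantum algorithms.

**CCS Concepts:** Information systems → Data mining

**Keywords:** Truth Discovery; Mixture Model; Statistical-Computational Gap

## 1. INTRODUCTION

Sources that describe the same entities usually disagree. Averaging their claims is the obvious remedy, and *truth discovery* aims to do better by learning about the sources. Most methods repeat two steps:

(i) aggregate the claims according to what is known about each source;

(ii) compare each source with the aggregate to learn more about it.

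Xiao et al. [21] sought a guarantee for this procedure. In their randomized Gaussian mixture model (RGMM), a claim is the truth plus one of several randomly generated bias vectors plus Gaussian noise. They state that expectation-maximization (EM), started near the maximum likelihood estimate, approaches it up to an error of order $S^{-1/2}$. This guarantee is local, and averaging has the same rate. It leaves open how far an iteration started from the average can improve on it, and whether any efficient method can go further.

We first settle these questions for the RGMM with exponentially many components and a fixed number of sources. An E-step is one pass through the components with little memory, so we charge an algorithm for passes times memory and allow it unlimited computation. Outside finitely many boundary cases, Theorem 1 gives the exact limiting risk at each exponential budget.

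At subexponential cost, the optimum is attained by an iteration that identifies the biases it can, corrects those sources, and tries again. Its risk cannot be improved by restarts, annealing, Gibbs sampling or any other use of subexponentially many finite-precision E-steps. An unrestricted estimator can nevertheless do much better, by identifying several biases jointly.

We then show that a barrier can persist when the likelihood has a one-line formula. For an explicit spherically symmetric bias density, Theorem 2 finds the number of sources at which polynomial-time estimators begin to beat averaging. It is sharp up to a factor $N^\delta$ and assumes the quantum hardness of lattice problems. The threshold is where a reweighting step from the average starts to work.

Section 2 reviews earlier work. Section 3 gives the models and algorithms, Section 4 the results, and Section 5 two examples. Proofs are in the Appendix.

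## 2. RELATED WORK

Iterative methods for continuous claims include [13, 22]. The analysis in [21] follows the local EM theory of [1]. For Gaussian sources with unknown variances, [7, 11] obtain near-optimal rates.

For a known error density, Gupta, Lee and Price [9] show that one scoring step attains a smoothed Fisher information bound, given enough samples. In [10], fine ripples on a one-dimensional Gaussian are statistically useless until the sample mean is accurate enough to align them. Our second model is a radial version of that example, in which the obstruction is purely computational. Gaps for mean estimation with missing data are known against statistical query algorithms [19].

Our lattice reduction starts from the continuous LWE problem of Bruna, Regev, Song and Tang [5], and borrows their idea of rejection sampling on the phase. Cosines of the phase are used in [18].

Gaussian mixtures with exponentially many random components were linked to channel capacity in [17]. In that language our iteration is successive decoding. The unrestricted case of Theorem 1 is an estimation counterpart of known results on decodable subsets of users [2, 16] and on jumps in the estimation error of random codes [14]. Its proof uses soft covering [20].

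Our memory lower bound uses the information method of [3]. Lemma 1 is a total variation form of the cut-and-paste arguments of [4, 12]. Such methods usually give orders of magnitude [4, 8]. The exact risk of an iteration has been proved optimal in other models among first-order methods [6] and constant-degree polynomials [15]. To our knowledge, the exact memory-accuracy tradeoff of Theorem 1 and the hardness threshold of Theorem 2 are new.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** Sources $s\in\mathcal S=\{1,\dots,S\}$, with $S\ge2$, report vectors $X^s\in\mathbb R^N$ of claims on $N$ entities.

**Output.** An estimate $\hat\mu$ of the truths $\mu\in\mathbb R^N$.

**Truth Discovery Task.** Minimize the *risk* $\sup_\mu N^{-1}\mathbb E\|\hat\mu-\mu\|^2$. The expectation covers all randomness in the model and the algorithm. Logarithms are natural.

### 3.2 Randomized Gaussian Mixture Model

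Let $\nu$ be a law on $\mathbb R$ with mean zero and variance $K\in(0,\infty)$, and fix $\alpha>0$. The *catalogue* consists of $M=\lfloor e^{\alpha N}\rfloor$ independent vectors $c_1,\dots,c_M$ with law $P=\nu^{\otimes N}$. Each source independently draws a uniform label $Y_s\in\{1,\dots,M\}$ and reports

$$X^s=\mu+\eta^s+\sigma_s\xi^s,\qquad \eta^s=c_{Y_s},\qquad \xi^s\sim\mathcal N(0,I_N).\tag{1}$$

The labels are hidden. The catalogue, $\nu$ and the noise levels $\sigma_s>0$ are available to the estimator.

The mixture in [21] has uniform $\nu$, equal noise levels and as many components as sources. We let the number of components grow with $N$, while $S,\nu,\alpha$ and the $\sigma_s$ stay fixed.

DEFINITION 1. *A scanning algorithm reads $c_1,\dots,c_M$ in order, $p$ times, carrying a state of $b$ bits. Each new state is an arbitrary measurable function of the old state, the current entry and position, the claims, a random seed and the final states of completed passes. The output is a function of the claims, the seed and the $p$ final states. The cost is $pb$.*

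In finite precision, one pass suffices for an E-step, a likelihood or gradient evaluation, a posterior draw of a label, or a nearest-neighbor search. A method that makes $p$ adaptive calls of this kind, each using $b$ bits, has cost $pb$ whatever else it computes.

### 3.3 A Potential for Sets of Sources

Consider a single entity. Let $\eta_1,\dots,\eta_S$ be independent with law $\nu$, and let $e_s=\eta_s+\sigma_s\xi_s$ with independent standard normal $\xi_s$. The *disagreements* $d=(e_2-e_1,\dots,e_S-e_1)$ can be observed without knowing the truth. For $A\subseteq\mathcal S$, define

$$I(A)=I(\eta_A;d),\qquad R(A)=\mathbb E\operatorname{Var}(e_1\mid d,\eta_A),\qquad \Phi(A)=I(A)-\alpha|A|.$$

Thus $R(A)$ is the risk of the best translation-equivariant estimator that is told the biases in $A$. The potential $\Phi(A)$ compares the information about these biases with the entropy of their labels.

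Write $A+s$ for $A\cup\{s\}$. By independence, the increment

$$I(s\mid A):=I(A+s)-I(A)=I(\eta_s;d,\eta_A),\qquad s\notin A,$$

is nondecreasing in $A$. Hence $\Phi$ is supermodular. For $s\notin B$, put

$$\Delta(s\mid B)=\max_{D\subseteq B}\Phi(D)-\max_{D\subseteq B}\Phi(D+s).$$

This exponent will control the number of false candidates for the bias of $s$, once the candidates for the sources in $B$ are stored. Given $\gamma\in[0,\infty]$, set

$$B^0=\emptyset,\qquad B^{i+1}=B^i\cup\{s\notin B^i:\Delta(s\mid B^i)<\gamma\}.\tag{2}$$

Let $B_\gamma$ be the final set, and let $A_\gamma$ maximize $\Phi$ over its subsets. We say there is *no tie* if $A_\gamma$ is unique and $\Delta(s\mid B_\gamma)>\gamma$ for all $s\notin B_\gamma$.

For each $\gamma$, ties occur for only finitely many $\alpha$. Indeed, supermodularity lets us replace the second of two competing sets by their union. A tie therefore forces $\Phi(D)-\Phi(D')\in\{0,\gamma\}$ for some $D\subsetneq D'$, and each such equation determines $\alpha$.

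For $\gamma=0$, the recursion simplifies to

$$B^{i+1}=B^i\cup\{s\notin B^i:I(s\mid B^i)>\alpha\},\qquad A_0=B_0.\tag{3}$$

To see this by induction, take $D\subseteq B^i$ and insert the missing members of $B^i$ in their order of arrival. Each insertion strictly increases $\Phi$, with or without $s$ present. So both maxima in $\Delta(s\mid B^i)$ are attained only at $D=B^i$.

### 3.4 The Iterative Algorithm

When $\nu=\mathcal N(0,K)$, recursion (3) is carried out by weighted averaging. Give source $s$ the weight $w_s=1/\sigma_s^2$ if $s\in A$, and $w_s=1/(\sigma_s^2+K)$ otherwise. Let $W(A)=\sum_sw_s$.

Given $\eta_A$, the covariance of $d$ has determinant $W(A)/\prod_sw_s$. Hence

$$I(A)=\frac12\sum_{s\in A}\log\Big(1+\frac K{\sigma_s^2}\Big)-\frac12\log\frac{W(A)}{W(\emptyset)},\qquad R(A)=\frac1{W(A)},\tag{4}$$

$$I(s\mid A)=\frac12\log\Big(1+\frac K{v_s}\Big),\qquad v_s=\sigma_s^2+\Big(\sum_{t\ne s}w_t\Big)^{-1}.\tag{5}$$

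**Algorithm 1** (Gaussian biases)

1. Set $A=\emptyset$ and $\hat\eta^s=0$ for all $s$.
2. For $s\notin A$, compute $r^s=X^s-\sum_{t\ne s}w_t(X^t-\hat\eta^t)\big/\sum_{t\ne s}w_t$.
3. Make one pass. For each $s\notin A$ with $I(s\mid A)>\alpha$, let $\hat\eta^s$ be the first $c_j$, if any, with $\|r^s-c_j\|^2\le Nv_s+N^{2/3}$.
4. Add the matched sources to $A$ and update the weights. If $A$ changed, go to step 2.
5. Return $\hat\mu=\sum_sw_s(X^s-\hat\eta^s)/W(A)$.

Stored coordinates are clipped to $[-N,N]$ and rounded toward zero to multiples of $1/N$. The cost is then $O(N\log N)$. Appendix B gives the algorithm for general $\nu$ and $\gamma$.

### 3.5 A Model with an Explicit Likelihood

In the second model the bias carries the whole error. We observe $X^s=\mu+\eta^s$, where the $\eta^s$ are independent with density

$$g(x)\propto\phi(x)\theta(x),\qquad\theta(x)=1+\tfrac12\cos(\omega\|x\|^2).\tag{6}$$

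Here $\phi$ is the standard normal density on $\mathbb R^N$. The direction of a bias is uniform, and some reliability levels $\|\eta^s\|$ are more likely than others.

Let $\bar X$ be the average of the first $\lfloor S/2\rfloor$ sources, and let $\mathcal S'$ contain the rest. The *reweighting step* gives each remaining source a signed weight determined by its distance from $\bar X$:

$$\hat\mu=\bar X+\frac2{\omega|\mathcal S'|}\sum_{s\in\mathcal S'}\sin\big(\omega\|X^s-\bar X\|^2\big)(X^s-\bar X).\tag{7}$$

## 4. THEORETICAL ANALYSIS

We first give matching lower and upper bounds for the RGMM, then specialize them, and finally treat model (6).

### *The exact tradeoff in the RGMM*

For finite $\gamma$, take budgets $T_N\ge N^2$ with $N^{-1}\log T_N\to\gamma$. Let $\mathcal R_N$ be the infimum of the risk over scanning algorithms of cost at most $T_N$. For $\gamma=\infty$, take the infimum over all estimators.

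PROPERTY 1. *If there is no tie, then $\liminf_N\mathcal R_N\ge R(A_\gamma)$.*

PROOF. See Appendix A. □

PROPERTY 2. *If there is no tie, then $\limsup_N\mathcal R_N\le R(A_\gamma)$. At most $S$ passes are needed.*

PROOF. See Appendix B. □

Together they give the first main result.

**THEOREM 1.** *In model (1), fix $\gamma\in[0,\infty]$. Whenever there is no tie, and so for all but finitely many $\alpha$,*

$$\lim_{N\to\infty}\mathcal R_N=R(A_\gamma).$$

*In particular, the optimal risk at subexponential cost is given by the fixed point of iteration (3). The unrestricted optimal risk is given by the global maximizer of $\Phi$.*

COROLLARY 1. *For Gaussian $\nu$, the risk of Algorithm 1 tends to $1/W(A_0)$. If there is no tie at $\gamma=0$, no scanning algorithm of cost $e^{o(N)}$ has a smaller limiting risk.*

COROLLARY 2. *Suppose all $\sigma_s$ equal $\sigma$, and put $\alpha_1=I(\{1\})$ and $\alpha_2=I(\mathcal S)/S$. Then $\alpha_1<\alpha_2$, $R(\emptyset)>\sigma^2/S$, and*

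$$\lim_N\mathcal R_N=\begin{cases}\sigma^2/S,&\alpha<\min(\alpha_1+\gamma,\alpha_2),\\ R(\emptyset),&\alpha>\min(\alpha_1+\gamma,\alpha_2).\end{cases}$$

*For Gaussian $\nu$, $R(\emptyset)=(\sigma^2+K)/S$ is the risk of plain averaging. With $\kappa=K/\sigma^2$, the thresholds are then*

$$\alpha_1=\frac12\log\frac{S(1+\kappa)}{S+\kappa},\qquad\alpha_2=\frac{S-1}{2S}\log(1+\kappa).$$

PROOF. See Appendix C for both corollaries. □

With equal noise levels, a hard interval $(\alpha_1,\alpha_2)$ thus exists for every $\nu$, including the uniform law of [21]. Inside it, using the catalogue to any advantage has cost exponent exactly $\alpha-\alpha_1$.

For Gaussian biases, $\alpha_1<\frac12\log S$, while $\alpha_2\to\infty$ as $\kappa\to\infty$. So cheap algorithms can be confined to the risk of averaging while the unrestricted risk is arbitrarily many times smaller.

### *A threshold for all polynomial-time estimators*

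**THEOREM 2.** *In model (6), let $\omega=N^k$ for a fixed integer $k\ge1$, and let $N^2\le S\le N^{O(1)}$. Averaging has risk $(1+o(1))/S$, and the following hold.*

*(a) Some estimator has risk at most $2/(N\omega^2)$ for all large $N$.*

*(b) Estimator (7) has risk $O\big(S^{-1}[(N\omega^2/S)^2+\omega^{-2}]\big)$. This is $o(1/S)$ if $S/(N\omega^2)\to\infty$.*

*(c) Fix $\delta,\epsilon\in(0,1)$ and suppose $S\le N^{1-\delta}\omega^2$. If a polynomial-time estimator has risk at most $(1-\epsilon)/S$ for all large $N$, then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

PROOF. See Appendix D. □

So $N^2$ sources suffice to beat averaging in principle. Under the lattice assumption, the polynomial-time threshold in the range $S\ge N^2$ has exponent $2k+1$.

## 5. EXAMPLES

These values are computed from (4) and (5) for Gaussian biases. They are limits as $N\to\infty$, not simulations.

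**Scenario 1: equal noise.** Let $K/\sigma^2=10^4$ and $\alpha=2$. An unrestricted estimator improves on averaging by a factor of $10{,}001$ with only two sources. For $2\le S\le54$, no scanning algorithm of subexponential cost improves on averaging. From $S=55$ on, Algorithm 1 gains the whole factor.

**Scenario 2: unequal noise.** Let $K=20$ and $\alpha=1.12$. One source has $\sigma_s^2=1$ and twenty have $\sigma_s^2=2$. The iteration corrects the reliable source and then stalls.

| Method | Biases identified | Risk |
|---|---|---|
| Weighted average | 0 | $231/221$ |
| Algorithm 1, optimal for $\gamma\le0.027$ | 1 | $11/21$ |
| Optimum for $\gamma\ge0.028$ | 21 | $1/11$ |

## 6. CONCLUSIONS

In both models, refinement from the average can stop far short of the statistical optimum, and the other efficient methods considered here meet the same barrier.

Both results assume a known bias distribution. Theorem 1 fixes the number of sources, and it restricts passes and memory rather than running time. Theorem 2 restricts running time, but it concerns a constructed density, needs a hardness assumption, and leaves a factor $N^\delta$ open.

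## APPENDIX

"With high probability" means with probability tending to one. Given distinct labels, the biases $\eta^s$ are independent with law $P$. The unlabelled catalogue entries are independent of the biases and claims.

For data $U$, let $\ell_D$ be the density of the conditional law of $\eta^D=(\eta^s)_{s\in D}$ given $U$, relative to its prior law. Set $\ell_\emptyset=1$. We use two facts.

**(F1)** Suppose $y^t=\eta^t$ for $t\in F\subseteq D$, while the other $y^t$ are distinct unlabelled entries. Integrating out those entries gives
$$\mathbb E[\ell_D(y)\mid U,\eta^{\mathcal S}]=\ell_F(\eta^F).$$

**(F2)** For every $U$ used below, $\log\ell_F(\eta^F)$ is a sum of independent terms, one per entity. All but at most one have the same law. Their means are single-entity mutual informations, which are at most $\frac12\sum_s\log(1+K/\sigma_s^2)$. So the weak law of large numbers applies.

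## A. PROOF OF PROPERTY 1

### A.1 Short transcripts do not reveal planted entries

LEMMA 1. *Let $\Pi$ be a function of finitely many lists, each of length at least $m$. Suppose it takes at most $e^H$ values and each level set is a product set across the lists. Let $Q$ be its law when all entries are independent with law $P$. Let $Q_z$ be its law after an independent uniformly chosen entry of each list $s$ is overwritten by $z_s$. Let $Q_{s,z_s}$ be its law when only list $s$ is altered. Then*

$$\mathrm{TV}(Q_z,Q)\le\sum_s\mathrm{TV}(Q_{s,z_s},Q),\qquad\int\mathrm{TV}(Q_{s,y},Q)^2\,dP(y)\le\frac H{2m}.$$

PROOF. On the support of $Q$, put $L_s=Q_{s,z_s}/Q$. The product structure gives $Q_z/Q=\prod_sL_s$ there. Hence

$$\mathrm{TV}(Q_z,Q)=\mathbb E_Q\Big(1-\prod_sL_s\Big)_+\le\sum_s\mathbb E_Q(1-L_s)_+,$$

which is the first claim.

Next, $Q_{s,y}$ is the average, over the entries $c_j$ of list $s$, of the law of $\Pi$ given $c_j=y$. By convexity and Pinsker's inequality, the integral is at most $(2m)^{-1}\sum_jI(c_j;\Pi)$. The entries are independent, so this sum is at most the entropy of $\Pi$, which is at most $H$. □

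### A.2 The lower bound

Write $B=B_\gamma$ and $A=A_\gamma$.

**A wide prior.** Draw $\mu\sim\mathcal N(0,\rho I_N)$. For one entity, write $x_s$ for the claims and put $I_\rho(D)=I(\eta_D;x)$. Since $x$ is equivalent to $(d,x_1)$,

$$0\le I_\rho(D)-I(D)\le I(\eta,e;x_1)\le\frac12\log\Big(1+\frac{K+\sigma_1^2}\rho\Big)=:\epsilon_\rho.\tag{8}$$

Define $\Phi_\rho$ and $\Delta_\rho$ from $I_\rho$. Since there is no tie, for large $\rho$ the set $A$ still uniquely maximizes $\Phi_\rho$ over subsets of $B$. Also $\Delta_\rho(s\mid B)>\gamma$ for all $s\notin B$. Fix such a $\rho$.

**Blocks.** Cut the catalogue into $N$ consecutive blocks whose sizes differ by at most one. With high probability the labels fall in different blocks. Condition on any such assignment of blocks; all estimates below are uniform over assignments.

Let $\mathcal C_s$ be the block containing $Y_s$. It has size $m_s=e^{\alpha N+o(N)}$, and $Y_s$ is uniform in it.

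**Step 1: the blocks of sources outside $B$ can be replaced by fresh ones.** This step is empty when $B=\mathcal S$, in particular for unrestricted estimators.

Let $V$ consist of the claims $X$, the seed, and all blocks except the $\mathcal C_s$ with $s\notin B$. Let $\Pi$ record the state at the end of every block in every pass. It takes at most $e^H$ values, where $H=NT_N$, and $\hat\mu$ is a function of $(V,\Pi)$.

Given $V$, a proposed value of $\Pi$ can be checked separately on each block. Its level sets are therefore product sets, and Lemma 1 applies.

We bound the density $\Lambda_s$ of $\eta^s$ given $V$, relative to $P$, for $s\notin B$. Take $U=X$ and define

$$Z_D=\frac1{\prod_{t\in D}m_t}\sum_{y\in\prod_{t\in D}\mathcal C_t}\ell_D(y),\qquad Z'=\frac1{\prod_{t\in B}m_t}\sum_{y\in\prod_{t\in B}\mathcal C_t}\ell_{B+s}(y,\eta^s).$$

Bayes' rule gives $\Lambda_s(\eta^s)=Z'/Z_B$. Group the terms of $Z'$ by the set $F$ of positions that use the true label. By (F1), (F2) and Markov's inequality,

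$$N^{-1}\log Z'\le\alpha+\max_{F\subseteq B}\Phi_\rho(F+s)+o_P(1).$$

For the denominator, $Z_B$ is the density of the joint law of $(X,\mathcal C_B)$ relative to the product of its two marginals. Hence $\mathbb E[Z_A/Z_B]\le1$, and $Z_B\ge Z_A/N$ with high probability. Keeping only the true term of $Z_A$ gives

$$N^{-1}\log Z_B\ge\Phi_\rho(A)-o_P(1).$$

Thus, for any $\epsilon>0$, with high probability

$$\Lambda_s(\eta^s)\le\lambda:=e^{N(\alpha-\Delta_\rho(s\mid B)+\epsilon)}.$$

Apply Lemma 1 conditionally on $V$, with $m=\lfloor M/N\rfloor$. Cauchy-Schwarz and a change of measure on the event $\{\Lambda_s\le\lambda\}$ give

$$\mathbb E\,\mathrm{TV}(Q_{s,\eta^s},Q)\le\mathbb P\big(\Lambda_s(\eta^s)>\lambda\big)+\sqrt{\frac{\lambda H}{2m}}.$$

This tends to zero if $\epsilon<\Delta_\rho(s\mid B)-\gamma$.

Given $(\mu,\eta^{\mathcal S},V)$, the blocks $\mathcal C_s$ with $s\notin B$ are exactly the independent altered lists of Lemma 1. By its first inequality, replacing them with independent fresh blocks changes the law of $(\mu,\eta^{\mathcal S},V,\Pi)$ by $o(1)$ in total variation.

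**Step 2: the blocks of sources in $E=B\setminus A$ can also be replaced.** Fix an entity $n$, and now take $U=(\mu_n,X,\eta^A)$. The joint law of $(U,\mathcal C_E)$ has density

$$Z=\frac1{\prod_{t\in E}m_t}\sum_{y\in\prod_{t\in E}\mathcal C_t}\ell_E(y)$$

relative to the product of its two marginals. By (F1),

$$\mathbb E[Z\mid U,\eta^{\mathcal S}]\le1+\sum_{\emptyset\ne F\subseteq E}\frac{\ell_F(\eta^F)}{\prod_{t\in F}m_t}.$$

By (F2), the term indexed by $F$ equals $\exp\{N[\Phi_\rho(A\cup F)-\Phi_\rho(A)+o_P(1)]\}$. It tends to zero in probability, because $A$ is the unique maximizer.

Conditional Jensen and bounded convergence now show that the Hellinger affinity $\mathbb EZ^{-1/2}$ tends to one. So $\mathcal C_E$ can be made independent of $U$ at a cost of $o(1)$ in total variation. By symmetry, this cost does not depend on $n$.

**Step 3: reduction to one entity.** The blocks $\mathcal C_A$ can be generated from $\eta^A$ and independent randomness. After both replacements, $\hat\mu_n$ is therefore a randomized function of $(X,\eta^A)$. Entities are independent, so it is a randomized function of the variables $(x_1,d,\eta_A)$ of entity $n$.

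Its error is $e_1-(x_1-\hat\mu_n)$. By (8) and Pinsker's inequality, $x_1$ can be made independent of $(\eta,e)$ at a cost of at most $\sqrt{\epsilon_\rho}$ in total variation. For $L>0$, put

$$R_L=\mathbb E\inf_t\mathbb E\big[\min\{(e_1-t)^2,L\}\mid d,\eta_A\big].$$

Truncating the loss at $L$ gives, uniformly over $n$ and over algorithms,

$$\mathbb E(\hat\mu_n-\mu_n)^2\ge R_L-L\big(\sqrt{\epsilon_\rho}+o(1)\big).$$

Finally, $R_L\uparrow R(A)$. For each conditional law, near-minimizers $t$ stay bounded as $L\to\infty$, so Fatou's lemma shows that the inner infimum increases to the variance. Monotone convergence then applies.

Average over $n$ and let $N$, $\rho$ and $L$ tend to infinity in that order. Worst-case risk is at least Bayes risk, so Property 1 follows. □

## B. PROOF OF PROPERTY 2

We may assume $\gamma<\infty$, since $\gamma=\alpha+1$ already gives $B_\gamma=\mathcal S$. Keep the sets $B^i$ from (2) and write $A=A_\gamma$.

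**Quantization.** Let $q$ be a finite-valued quantizer, applied coordinatewise. Along nested quantizers that generate the Borel sets, $I(q(\eta_A);d)\to I(A)$, and likewise for every other set of sources. By martingale convergence, $\mathbb E\operatorname{Var}(e_1\mid d,q(\eta_A))\to R(A)$.

In this appendix, $I,\Phi,\Delta$ and $\ell$ refer to the quantized biases, and $U$ consists of the disagreements $X^s-X^1$. Given $\epsilon_0>0$, we can choose $q$, a number $\epsilon>0$ and a bounded function $h$ such that:

- $\Delta(s\mid B^i)+4\epsilon<\gamma$ whenever $s\in B^{i+1}\setminus B^i$;
- $\Phi(F)+3\epsilon<\Phi(A)$ whenever $F\subsetneq A$;
- $\mathbb E\big(e_1-h(d,q(\eta_A))\big)^2\le R(A)+\epsilon_0$;
- $\psi(\eta_1):=\mathbb E[\eta_1\mid q(\eta_1)]$ has variance $v>0$.

**Plausible tuples.** For each source $t$, fix another source $t'$. Call an index $j$ *admissible for $t$* if

$$\langle\psi(c_j),X^t-X^{t'}\rangle\ge Nv/2.$$

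A tuple $(j_t)_{t\in D}$ is *plausible* if its indices are distinct, each $j_t$ is admissible for $t$, and

$$\ell_D\big((q(c_{j_t}))_{t\in D}\big)\ge e^{N(I(D)-\epsilon)}.$$

Condition on distinct labels, which occur with high probability. The inner product above, divided by $N$, tends to $v$ for $j=Y_t$. It tends to $-v$ for $j=Y_{t'}$ and to zero for the other labels. Together with (F2), this shows that the following event has high probability:

- among the labels, exactly $Y_t$ is admissible for $t$, for every $t$;
- $|\log\ell_F(q(\eta^F))-NI(F)|\le N\epsilon$ for every $F$.

This event depends only on $(U,\eta^{\mathcal S})$, and we work on it. True tuples are plausible. Each position in a plausible tuple holds either its own label or an unlabelled index.

Consider the plausible $D$-tuples that are correct exactly on $F$. By (F1) and Markov's inequality, their conditional expected number is at most

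$$M^{|D\setminus F|}\,\ell_F(q(\eta^F))\,e^{-N(I(D)-\epsilon)}\le e^{N(\Phi(F)-\Phi(D)+2\epsilon)}.\tag{9}$$

**The algorithm.** Pass $i+1$ builds a list $\mathcal L_s$ for each $s\in B^{i+1}\setminus B^i$. Choose $D_s\subseteq B^i$ to maximize $\Phi(D_s+s)$. Store $(j,q(c_j))$ in $\mathcal L_s$ if $j$ can be completed to a plausible $(D_s+s)$-tuple from the lists $\mathcal L_t$, $t\in D_s$. Cap each list at $J=\lceil e^{N(\gamma-\epsilon)}\rceil$ members.

At the end, choose a plausible $A$-tuple from the lists, with quantized entries $y$. Output $\hat\mu_n=X^1_n-h(d_n,y_n)$. If there is no such tuple, output $X^1$.

There are at most $S$ passes. The cost is $O(NJ)$, which is at most $T_N$ for large $N$.

**Correctness.** A false candidate for $\mathcal L_s$ comes from a tuple that is correct exactly on some $F\subseteq B^i$. By (9), the expected number of false candidates is at most

$$2^Se^{N(\Delta(s\mid B^i)+2\epsilon)}\le2^Se^{-N\epsilon}J.$$

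With high probability there are fewer than $J$, so no list overflows. By induction on the passes, each list then contains its true label.

By (9) again, the expected number of false plausible $A$-tuples is at most $2^Se^{-N\epsilon}$. So the final tuple is correct with high probability.

On the failure event, the loss is at most $2N^{-1}\|X^1-\mu\|^2+2\sup h^2$, which is uniformly integrable. The law of the error does not depend on $\mu$. The risk is therefore at most $R(A)+\epsilon_0+o(1)$, and $\epsilon_0$ was arbitrary. □

## C. PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Condition on distinct labels. Consider the ideal run that follows (3) and subtracts the exact biases. In each round, $r^s=\eta^s+z$, where $z\sim\mathcal N(0,v_sI_N)$ is independent of $\eta^s$. We check the three kinds of catalogue entry when $I(s\mid A)>\alpha$.

- The true entry has squared distance $Nv_s+O_P(\sqrt N)$ from $r^s$.
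- For $t\ne s$, the coordinates of $r^s-\eta^t$ are independent centered Gaussians with variance at least $v_s+2K$.
- For an unlabelled entry $c$, the variable
$$\exp\Big\{NI(s\mid A)-\frac{\|r^s-c\|^2}{2v_s}+\frac{\|r^s\|^2}{2(v_s+K)}\Big\}$$
is a likelihood ratio with mean one given $r^s$. Also $\|r^s\|^2=N(v_s+K)+o_P(N)$. By Markov's inequality and a union bound, with high probability no unlabelled entry has squared distance at most $Nv_s+2N^{2/3}$.

With high probability no true bias is clipped. Rounding then moves each residual by at most $N^{-1/2}$ in norm, which changes none of the tests. By induction, Algorithm 1 makes the same matches as the ideal run, whose risk is $1/W(A_0)$.

In every run, a stored vector has norm at most $\|r^s\|+O(\sqrt N)$. Hence $\|\hat\mu-\mu\|=O(\sqrt N+\sum_s\|X^s-\mu\|)$ always, and the failure event contributes $o(1)$ to the risk. Optimality follows from Property 1. □

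**Corollary 2.** If $\alpha>\alpha_1+\gamma$, then $B_\gamma=\emptyset$ and there is no tie. If $\alpha<\alpha_1+\gamma$, then $B_\gamma=\mathcal S$.

By symmetry and supermodularity, $\Phi(A)$ is a convex function of $|A|$ that vanishes at zero. Its unique maximizer is $\mathcal S$ if $\alpha<\alpha_2$, and $\emptyset$ if $\alpha>\alpha_2$. In the latter case even the unrestricted risk tends to $R(\emptyset)$, which is attained without reading the catalogue. Theorem 1 gives the stated limits in all cases.

The quantity $S(\alpha_2-\alpha_1)$ is the expected divergence between the law of $(\eta_1,\dots,\eta_S)$ given $d$ and the product of its marginals. Relative to $\nu^{\otimes S}$, that law has density

$$\exp\Big\{\frac1{S\sigma^2}\sum_{s<t}\eta_s\eta_t\Big\}$$

times positive functions of single coordinates. Since $\nu$ is not a point mass, it is not a product law, so $\alpha_1<\alpha_2$.

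Positivity of this density also gives $R(\emptyset)-\sigma^2/S=\mathbb E\operatorname{Var}(S^{-1}\sum_s\eta_s\mid d)>0$. The Gaussian formulas follow from (4). □

## D. PROOF OF THEOREM 2

The density $g$ is symmetric and satisfies $g\le3\phi$. Thus $\mathbb E_g\|x\|^2=N+O(\sqrt N)$, which gives the risk of averaging.

For $x\sim\mathcal N(m,vI_N)$,

$$\mathbb Ee^{it\|x\|^2}=(1-2itv)^{-N/2}\exp\frac{it\|m\|^2}{1-2itv}.\tag{10}$$

If $t\ge\omega$ and $v\ge1/2$, its modulus is at most $\zeta:=(1+\omega^2)^{-N/4}$. Its gradient in $m$ has norm at most $2\|m\|\zeta$.

Put $F(u)=\mathbb E_g\cos(\omega\|x+u\|^2)$. Expand the product of cosines, and apply (10) to the terms whose phase is quadratic in $x$. This gives

$$F(u)=\tfrac14e^{-2\omega^2\|u\|^2}\cos(\omega\|u\|^2)+O(\zeta),\tag{11}$$

where the remainder has gradient $O(\zeta\omega^2\|u\|)$.

### D.1 Parts (a) and (b)

For (a), take a $1/(4\omega)$-net of the ball of radius $2\sqrt N$ around $X^1$, with $e^{O(N\log N)}$ points. Return the net point $z$ that maximizes $\sum_{s\ge2}\cos(\omega\|X^s-z\|^2)$.

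The ball contains $\mu$ except with probability $e^{-\Omega(N)}$. For large $N$, (11) gives $F(u)\ge0.2$ when $\|u\|\le1/(4\omega)$, and $F(u)\le0.04$ when $\|u\|\ge1/\omega$. Since $S\ge N^2$, Hoeffding's inequality and a union bound give $\|\hat\mu-\mu\|\le1/\omega$ except with probability $e^{-\Omega(N)}$. The error never exceeds $2\sqrt N+\|\eta^1\|$, so (a) follows.

For (b), condition on $u=\mu-\bar X$. By (11), the correction in (7) has mean

$$-\omega^{-2}\nabla F(u)=u+O\big((\omega^2\|u\|^2+\zeta)\|u\|\big).$$

Its total variance is $O\big((N+\|u\|^2)/(S\omega^2)\big)$. The Marcinkiewicz-Zygmund inequality in Hilbert space gives $\mathbb E\|u\|^6=O((N/S)^3)$. Adding squared bias and variance, and dividing by $N$, proves (b). □

### D.2 Part (c)

We use the following result, with the conventions of [5] for computing with real numbers.

**Continuous LWE** [5, Theorem 1.1 and Section 3]. *One receives polynomially many independent pairs $(a,\varphi)$ with $a\sim\mathcal N(0,I_n)$. In the null case, $\varphi$ is independent of $a$ and uniform modulo $2\pi$. In the planted case, $\varphi=\Gamma\langle a,w\rangle+z$ modulo $2\pi$, where $w$ is one hidden uniform unit vector and $z\sim\mathcal N(0,2\log2)$. Let $\sqrt{8\pi n}\le\Gamma\le n^{O(1)}$. A polynomial-time test with constant advantage yields quantum polynomial-time algorithms that approximate GapSVP and SIVP within polynomial factors.*

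In the notation of [5], the parameters are $\beta=\sqrt{(\log2)/\pi}$ and $\gamma=\Gamma/\sqrt{2\pi}$. Note that $\mathbb E\cos z=1/2$. We build such a test from the assumed estimator.

**The hidden vector.** Set $n=\lceil N^{\delta/2}\rceil$ and $\tau=N^{-\delta/4}/S$. For now, draw $\Gamma$ at random with the law of $2\omega\|\mathcal N(0,\tau I_N)\|$. With high probability, $\Gamma$ is polynomially bounded and

$$\Gamma^2\ge2\omega^2N\tau\ge2N^{3\delta/4}\ge8\pi n.$$

Pad each $a$ to dimension $N$ with fresh normal coordinates, and apply one uniformly random rotation to all samples. In the planted case we obtain $\varphi=2\omega\langle a,u\rangle+z$, where $u\sim\mathcal N(0,\tau I_N)$ and $\|u\|=\Gamma/(2\omega)$ is known. In the null case, let $u$ have this norm and an independent uniform direction.

**Correlated proposals.** Let $\mathbb G$ be the centered Gaussian law of $(y^1,\dots,y^S)$ with covariance $(I_S-\tau\mathbf1\mathbf1^{\mathsf T})\otimes I_N$. This choice cancels the common shift: if $y\sim\mathbb G$ is independent of $u$, then the vectors $x^s=y^s-u$ are independent standard normals.

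Under $\mathbb G$, the density $p_s$ of $y^s$ given its predecessors is that of $\mathcal N(m_s,(1-b_s)I_N)$, where for large $N$

$$b_s=\frac\tau{1-(s-1)\tau}\le\frac1S,\qquad m_s=-b_s\sum_{t<s}y^t.$$

Generate $y^1,\dots,y^S$ in turn. Accept the vector $a$ of a fresh pair $(a,\varphi)$ as $y^s$ with probability

$$\frac14\min\Big\{\frac{p_s(a)}{\phi(a)},2\Big\}\Big(1+\cos\big(\omega\|a\|^2+\omega\|u\|^2-\varphi\big)\Big).$$

Abort after $N$ consecutive rejections. Given $a$ and $u$, the last factor has mean $\theta(a-u)$ in the planted case and mean one in the null case.

**The law of the accepted vectors.** First consider the ideal process. In it, $y^s$ has density proportional to $p_s\,\theta(\cdot-u)$ in the planted case, and density $p_s$ in the null case. The null law is then $\mathbb G$.

In the planted case, (10) puts every normalizing constant within $\zeta$ of one. The law of $(u,y)$ therefore has density $(1+O(S\zeta))\prod_s\theta(y^s-u)$ relative to $\mathcal N(0,\tau I_N)\otimes\mathbb G$. It follows that $(x^1,\dots,x^S)$ is within $o(1)$ of $g^{\otimes S}$ in total variation.

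Now compare the actual process with the ideal one. In both ideal cases, Doob's inequality and $S\ge N^2$ give

$$\max_s\|m_s\|\le\frac1S\max_s\Big\|\sum_{t<s}x^t\Big\|+\|u\|=O_P(N^{-1/2}).$$

So with high probability all $\|m_s\|\le N^{-1/3}$. At $a=m_s+\sqrt{1-b_s}\,\xi$,

$$\log\frac{p_s(a)}{\phi(a)}\le Nb_s+\frac{\|m_s\|^2}2+\sqrt{1-b_s}\,\langle m_s,\xi\rangle.$$

On these histories, the set $\{p_s>2\phi\}$ thus has $p_s$-probability $e^{-\Omega(N^{2/3})}$. Since $1/2\le\theta\le3/2$, truncation changes each step by $e^{-\Omega(N^{2/3})}$ in total variation. Each trial is accepted with probability at least $1/9$, so aborting is exponentially unlikely. Coupling step by step shows that the actual and ideal processes differ by $o(1)$ in total variation.

**The test.** Draw an independent $\mu_0\sim\mathcal N(0,I_N)$, and run the estimator on $X^s=\mu_0+y^s$. Declare "planted" if

$$\|\hat\mu-\mu_0\|^2\le(1-\epsilon/4)N/S.$$

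In the planted case, $X^s=\mu+x^s$ with $\mu=\mu_0+u$. Since $\mathrm{TV}(\mathcal N(u,I_N),\mathcal N(0,I_N))\le\|u\|$ and $\mathbb E\|u\|\to0$, the law of $(\mu,x)$ is within $o(1)$ of $\mathcal N(0,I_N)\otimes g^{\otimes S}$.

By the assumed risk bound and Markov's inequality, $\|\hat\mu-\mu\|^2\le(1-\epsilon/2)N/S$ with probability at least $\epsilon/2-o(1)$. Also $\|u\|^2=o_P(N/S)$. So the test declares "planted" with probability at least $\epsilon/2-o(1)$.

In the ideal null case, the posterior of $\mu_0$ given $X$ is a spherical Gaussian. Its variance per coordinate is

$$\big(1+(1/S-\tau)^{-1}\big)^{-1}=\frac{1-o(1)}S.$$

A ball of given radius has the largest Gaussian mass when it is centered at the mean. By concentration of $\chi^2_N$, the test declares "planted" with probability $o(1)$.

The advantage, averaged over $\Gamma$, is at least $\epsilon/2-o(1)$. A constant fraction of the draws of $\Gamma$ therefore lie in the required range and give advantage at least $\epsilon/4$. A value with constant advantage can be found in polynomial time, by sampling candidates and simulating both cases. Since $N$ is polynomial in $n$, the cited result applies and proves (c). □
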